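# On the ERA ranking representability of arbitrarily many classes: a square law for strong stochastic transitivity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pairwise bipartite ranking; Reciprocal relation; Strong stochastic transitivity; Independent random utility; Multi-class classification; Graph theory

## Abstract

For three classes, transitivity decides whether the expected ranking accuracies (ERAs) of a one-versus-one ensemble can be generated by independent scores. For atomless class distributions on disjoint sets, this means that a single ranking function can replace the ensemble. We study what transitivity guarantees when the number of classes is arbitrary. Call $|2A-1|$ the margin of an accuracy $A$. We prove that every strongly stochastically transitive relation with margins in $[\alpha,\beta]$ is generated by independent scores if $\beta^2\le\alpha$. For $\alpha\ge1/4$, that is, for accuracies of at least $5/8$, this square law is exact: if $\beta^2>\alpha$, then some such relation on finitely many classes has no representation. Strong stochastic transitivity also suffices when all accuracies lie in $[7/16,9/16]$. In contrast, there is no interval of positive length on which weak stochastic, moderate stochastic, product, ERA or dice transitivity suffices for every number of classes.

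## 1. Introduction

A one-versus-one ensemble for $r$ classes contains a ranking function for every pair of classes. An ordinal regression model contains only one. Waegeman and De Baets [14] asked when the first model can be reduced to the second without changing any pairwise expected ranking accuracy, and called this property ERA ranking representability. Guided by utility theory, they looked for an answer in terms of transitivity. They treated three classes and left larger numbers as the main open problem.

The attraction of a transitivity condition is that it involves three classes at a time, however large $r$ is. Two examples with four classes show what is at stake. Suppose first that consecutive classes are ranked with accuracy $10/16$ and all other pairs with accuracy $12/16$. These values are reproduced by a single ranking of sixteen objects, with class labels

$$4\;\;3\;\;2\;\;1\;\;1\;\;1\;\;2\;\;2\;\;1\;\;3\;\;3\;\;2\;\;4\;\;4\;\;3\;\;4 .$$

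Now replace the two accuracies by $0.6$ and $1$, and let $X_1,\dots,X_4$ be independent scores that generate them. The event $X_3\le X_2$ almost surely forces the two independent events $X_1<X_2$ and $X_3<X_4$. This gives $0.4\le0.6^2$, which is false. Both relations are strongly stochastically transitive, and they differ only in the range of their values.

In this article we determine the ranges on which strong stochastic transitivity guarantees representability for all $r$, provided that the accuracies are at least $5/8$. If the accuracies lie between $A_{\min}$ and $A_{\max}$, then the guarantee holds exactly when

$$(2A_{\max}-1)^2\le 2A_{\min}-1. \tag{1}$$

The first example satisfies (1) with equality. Sufficiency holds without the restriction to $5/8$ and comes from an explicit construction. Necessity is the harder part, because for accuracies of at least $3/4$ no linear inequality can detect the failure.

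The comparison of independent random variables has a long history. Trybuła [10] described the possible values for three variables; see also Suck [9] and Abels and Vinberg [1]. De Schuymer et al. [3] expressed this description as dice transitivity and showed that it is no longer sufficient in higher dimensions. For more variables, Vuksanovic and Hildebrand [13] studied comparisons along a cycle, and Turvey [11] studied the distribution of the complete ranking. The classical models of Thurstone and Bradley–Terry are representable for every $r$, but have only one parameter per class [4]. Strong stochastic transitivity belongs to a different tradition, that of scalability [12], and Shah et al. [7] compared it with the pairwise marginals of random rankings. Our result gives an exact condition under which this tradition is contained in that of independent random utility. The relations it covers keep all $r(r-1)/2$ degrees of freedom, on a range that does not shrink with $r$. We know of no earlier result of this kind.

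Section 2 fixes the setting, and Section 3 rules out the weaker types of transitivity. Section 4 proves sufficiency and Section 5 proves necessity. Section 6 discusses practical consequences and is followed by a conclusion.

## 2. Expected ranking accuracy

Let $\mathbf X_1,\dots,\mathbf X_r$ be independent random vectors that follow the class distributions. The expected ranking accuracy of a measurable real function $f$ on the classes $k$ and $l$ is

$$A_{kl}(f)=\Pr\{f(\mathbf X_k)<f(\mathbf X_l)\}+\tfrac12\Pr\{f(\mathbf X_k)=f(\mathbf X_l)\}.$$

An ensemble $\{f_{kl}\mid k<l\}$ defines a reciprocal relation $Q$ by $Q_{kl}=A_{kl}(f_{kl})$, $Q_{lk}=1-Q_{kl}$ and $Q_{kk}=1/2$. The ensemble is *ERA ranking representable* if one function $f$ satisfies $A_{kl}(f)=Q_{kl}$ for all $k<l$. We write $M_{kl}=2Q_{kl}-1$ and call the numbers $|M_{kl}|$, $k\ne l$, the *margins* of $Q$.

**Definition 2.1.** A reciprocal relation is *representable* if there are independent real random variables $X_1,\dots,X_r$ such that $M_{kl}=\mathbb E\operatorname{sgn}(X_l-X_k)$ for all $k\ne l$.

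The relation of an ERA ranking representable ensemble is always representable, by $X_k=f(\mathbf X_k)$. We call the classes *separable* if their distributions are atomless and concentrated on pairwise disjoint sets. The converse then holds too, since $f$ can be chosen on each of these sets so as to produce any score distribution. For the same reason, every reciprocal relation comes from an ensemble on separable classes.

Random variables can be approximated by dice, that is, by uniform distributions on finite lists of faces.

**Lemma 2.2.** *Let $Q$ be representable and let $L_1,\dots,L_r$ be positive integers. There are dice with $L_1,\dots,L_r$ faces that reproduce each $M_{kl}$ up to an error of at most $1/L_k+1/L_l$.*

**Proof.** Take as faces the quantiles of $X_k$ of orders $(h-1/2)/L_k$, for $1\le h\le L_k$. This changes its distribution function $F_k$ by at most $1/(2L_k)$. Now use $M_{kl}=\mathbb E[F_k(X_l)+F_k(X_l-)]-1$ and replace the two variables one at a time. □

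## 3. Transitivity

### 3.1. Strong stochastic transitivity

**Definition 3.1.** A reciprocal relation is *strongly stochastically transitive* if $Q_{jk}\ge1/2$ and $Q_{kl}\ge1/2$ imply $Q_{jl}\ge\max(Q_{jk},Q_{kl})$. Replacing the maximum by the minimum or by $1/2$ gives *moderate* or *weak* stochastic transitivity, respectively.

For a strongly stochastically transitive relation, the condition $Q_{kl}\ge1/2$ defines a weak order. We always number the classes along this order, so that

$$0\le M_{kl}\le M_{k'l'}\qquad\text{whenever } k'\le k<l\le l'. \tag{2}$$

Conversely, a relation with positive margins that satisfies (2) is strongly stochastically transitive.

**Definition 3.2.** An interval $[\alpha,\beta]\subseteq[0,1]$ is *admissible* if, for every $r$, every strongly stochastically transitive relation on $r$ classes with all margins in $[\alpha,\beta]$ is representable.

### 3.2. Other types of transitivity

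*Product transitivity* requires $Q_{jl}\ge Q_{jk}Q_{kl}$. It implies dice transitivity [3]. It also implies the *ERA transitivity* of [14], which imposes the same inequality only when $Q_{jk}+Q_{kl}>1$.

ERA transitivity is stated in [14] to be necessary for three classes, but it is stronger than that. Take $X_1$ uniform on $\{1,4\}$, take $X_2=2$ with probability $0.9$ and $X_2=5$ otherwise, and take $X_3=3$. Then $Q_{31}=0.5$, $Q_{12}=0.55$ and $Q_{32}=0.1$. We do not use that characterization.

None of these other types gives a guarantee for all $r$. The proof is a counting argument of the kind used by Stearns [8].

**Proposition 3.3.** *For any $0\le\alpha<\beta\le1$, there is a relation with margins in $[\alpha,\beta]$ that is product transitive and moderately stochastically transitive, but not representable.*

**Proof.** Fix $\mu\in(\alpha,\beta)$. If $M_{kl}=\mu$ for all $k<l$, then the inequalities of product transitivity hold strictly. They therefore hold whenever all these $M_{kl}$ lie in $\{\mu,\mu'\}$, for some $\mu'\in(\mu,\beta)$ that does not depend on $r$.

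Take $r=2h$. For $k<l$, put $M_{kl}=\mu$ unless $k\le h<l$, and in that case choose freely between $\mu$ and $\mu'$. All $2^{h^2}$ resulting relations are moderately stochastically transitive. Fix $L>4/(\mu'-\mu)$. If they were all representable, Lemma 2.2 would give as many different relations generated by dice with $L$ faces. There are at most $(rL)^{rL}$ such relations, which is too few for large $h$. □

## 4. A sufficient condition for ERA ranking representability

A monotone row of $M$ can be read as a distribution function, so it can be produced by comparing a random score with fixed scores. The difficulty is that every class has to play both roles, and the random scores are then also compared with each other. We cancel these unwanted comparisons by adding a mirror image.

**Proposition 4.1.** *Let $a,a',b\ge0$ satisfy $a+a'+2b=1$. Suppose that*

$$M_{kl}=a^2-a'^2+2ab\,T_{kl}\qquad(k<l),$$

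*where $T_{kl}\in[0,1]$ is nondecreasing in $l$. Then $Q$ is representable.*

**Proof.** Let $V_k$ take values in $\{k+\frac12,\dots,r+\frac12\}$, with $\Pr\{V_k<l\}=T_{kl}$ for $l>k$. Making all choices independently, put

$$X_k=\begin{cases}k&\text{with probability }a,\\ V_k&\text{with probability }b,\\ -V_k&\text{with probability }b,\\ -r-1-k&\text{with probability }a'.\end{cases}$$

The values fall into three layers: above $0$, between $-r-1$ and $0$, and below $-r-1$. Each layer has the same probability for all classes, so comparisons between different layers contribute zero to $\mathbb E\operatorname{sgn}(X_l-X_k)$.

Let $k<l$ and $W=\mathbb E\operatorname{sgn}(V_l-V_k)$. Since $V_l>k$, the top layer contributes

$$a^2+ab(2T_{kl}-1)+ab+b^2W.$$

The middle layer contributes $-b^2W$ and the bottom layer contributes $-a'^2$. The sum is $M_{kl}$. □

**Corollary 4.2.** *The interval $[\alpha,\beta]$ is admissible if $\beta^2\le\alpha$, and also if $\beta\le1/8$.*

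**Proof.** By (2), Proposition 4.1 applies whenever all margins lie in $[a^2-a'^2,\;a^2-a'^2+2ab]$. The choice $a=\beta$, $a'=0$, $b=(1-\beta)/2$ gives $[\beta^2,\beta]$. The choice $a=a'=b=1/4$ gives $[0,1/8]$. □

Without independence, accuracies of at least $3/4$ need no further restriction.

**Proposition 4.3.** *A strongly stochastically transitive relation with all margins at least $1/2$ is a convex combination of representable relations.*

**Proof.** Write $M_{kl}=(1+T_{kl})/2$ for $k<l$. For $t\in(0,1)$, let $\lambda_k$ be the least $l>k$ with $T_{kl}\ge t$, or $r+1$ if there is none. By (2), the numbers $v_k=\lambda_k-1+k/(r+1)$ increase strictly with $k$, and $v_k>k$. The dice $\{k,v_k\}$ have margin $1$ when $T_{kl}\ge t$ and margin $1/2$ otherwise. Averaging over $t$ gives $M$. □

## 5. Necessity of the square law

We now come to the main result.

**Theorem 5.1.** *Let $1/4\le\alpha\le\beta\le1$. The interval $[\alpha,\beta]$ is admissible if and only if $\beta^2\le\alpha$.*

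By Corollary 4.2, only necessity remains. We must show that no representation can avoid the cost of the mirror image. We first encode a graph without short cycles in a strongly stochastically transitive relation. A representation of this relation yields a factorization of a matrix associated with the graph. We then localize the factors on trees and show that they need more probability mass than is available.

### 5.1. Monotone graphs without short cycles

**Definition 5.2.** A simple graph on $\{1,\dots,n\}$ is *$N$-monotone* if its edge set is a disjoint union of $N$ sets $\{\{u,\varphi_k(u)\}\mid u\in\operatorname{dom}\varphi_k\}$, where each $\varphi_k$ is a strictly increasing partial map with $\varphi_k(u)>u$.

Such a graph has degrees at most $d=2N$. The idea of obtaining monotone graphs from Möbius maps is due to Bourgain and Yehudayoff [2]. We need only an elementary version of it.

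**Lemma 5.3.** *For all $N$, $g$ and $\theta>0$, there is an $N$-monotone graph on some number $n$ of nodes that has at least $(1-4\theta)Nn$ edges and no cycle of length at most $g$.*

**Proof.** The group $\mathrm{PSL}_2(\mathbb R)$ is connected and contains a free group of rank $N$. Each nontrivial reduced word therefore equals the identity only on a proper analytic subset of $\mathrm{PSL}_2(\mathbb R)^N$. By Baire's theorem, the tuples that generate freely are dense.

Choose such a tuple $\psi_1,\dots,\psi_N$ close to the map $x\mapsto(1+\theta)x+\theta$. We may assume that no $\psi_k^{\pm1}$ has a pole in $[-1,2]$, and that $\psi_k'>1$ and $x<\psi_k(x)<x+3\theta$ on $[0,1]$. Define $\varphi_k(u)=\lceil n\psi_k(u/n)\rceil$ whenever this number is at most $n$. These maps are strictly increasing and are defined for all $u\le(1-3\theta)n$.

A cycle of length at most $g$ through $u$, including a double edge, gives a nontrivial reduced word $w$ of length at most $g$ with $w(u/n)=u/n+O(1/n)$. There are finitely many such words, and each has at most two fixed points. As $n\to\infty$, only $o(n)$ nodes therefore lie on short cycles. Delete the edges at these nodes. □

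### 5.2. Signed factorizations

**Definition 5.4.** A *signed factorization* is a finite family of vectors $m_\tau\in[0,1]^n$, called *factors*, with signs $\varepsilon_\tau=\pm1$, such that $\sum_\tau m_\tau(u)\le1$ for each $u$. Its matrix is $S=\sum_\tau\varepsilon_\tau m_\tau m_\tau^{\mathsf T}$. A factor is called positive or negative according to its sign.

**Proposition 5.5.** *Let $[\alpha,\beta]$ be admissible with $\alpha>0$, and let $G$ be the adjacency matrix of an $N$-monotone graph. Then*

$$J=\alpha I+\frac{\beta-\alpha}{d}\,G \tag{3}$$

*is a limit of matrices of signed factorizations.*

**Proof.** Take as classes the pairs $(u,i)$ with $1\le u\le n$ and $1\le i\le R$, in lexicographic order. Say that two classes $x<y$ *span* $\varphi_k$ if $x\le(w,l)$ and $(\varphi_k(w),l)\le y$ for some $w$ and $l$. Put

$$M_{xy}=\alpha+\frac{\beta-\alpha}{N}\,\bigl|\{k\mid x,y\text{ span }\varphi_k\}\bigr|.$$

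This relation satisfies (2) and has margins in $[\alpha,\beta]$, so it is representable.

Consider $(u,i)<(v,j)$. If $u=v$, this pair spans no map. If $v=\varphi_k(u)$, it spans $\varphi_k$ exactly when $i\le j$. Otherwise it spans $\varphi_k$ exactly when some $w\ge u$ has $\varphi_k(w)\le v$, whatever $i$ and $j$ are. Consequently, for all $u,v$ and all $i<j$,

$$\tfrac12\bigl(M_{(u,i)(v,j)}+M_{(v,i)(u,j)}\bigr)=J_{uv}. \tag{4}$$

Approximate the relation by dice with $L$ faces. For $p=(u,h)$, let $z_p(i)$ be face $h$ of the die of class $(u,i)$. Colour each pair $i<j$ by the array

$$\sigma(p,q)=\operatorname{sgn}\bigl(z_q(j)-z_p(i)\bigr).$$

The number of colours does not depend on $R$. By Ramsey's theorem [6], for large $R$ there are four indices all of whose pairs have the same colour. Rename them $1,2,3,4$.

If $\sigma(p,q)=\sigma(q,t)=1$, then $z_p(1)<z_q(2)<z_t(3)$, so $\sigma(p,t)=1$. The same holds for $-1$. If $\sigma(p,q)=0$, then $z_q(2)=z_p(1)=z_q(4)=z_p(3)$, so $\sigma(q,p)=0$.

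It follows that $K(p,q)=(\sigma(p,q)+\sigma(q,p))/2$ takes values in $\{0,\pm1\}$, and that the relations $K=1$ and $K=-1$ are symmetric and transitive. They are thus equivalence relations on two disjoint sets. For each equivalence class $\tau$, let $\varepsilon_\tau$ be the value of $K$ on it, and put $m_\tau(u)=|\{h\mid(u,h)\in\tau\}|/L$. The matrix of this factorization is the left-hand side of (4), evaluated for the dice. By Lemma 2.2, its entries differ from those of $J$ by at most $2/L$. □

### 5.3. Localization

Factors of large total mass are few, so together they form a matrix of low rank. This observation is familiar from lower bounds for circuits of bounded depth [5]. Here it allows us to discard them.

**Proposition 5.6.** *For every $d$ and $\gamma\in(0,1)$ there is a number $g$ with the following property. If the graph in Proposition 5.5 has no cycle of length at most $g$, then there is a signed factorization with matrix $S$ such that*

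1. *for every factor, the edges that meet its support form a forest;*
2. *$\sum|J_{uv}-S_{uv}|\le6(d^2+1)\gamma n$, where the sum runs over the pairs $(u,v)$ at distance at most two.*

**Proof.** Start from a factorization whose matrix is within $\gamma n$ of $J$ in trace norm. The masses $\|m_\tau\|_1$ sum to at most $n$. Hence, for some $K=\gamma^{-j}$ with $0\le j<\lceil1/\gamma\rceil$, the factors with mass in $(K,K/\gamma]$ have total mass at most $\gamma n$. Their contribution to the matrix has trace norm at most $\gamma n$.

Let $S_0$ be the contribution of the factors with mass at most $K$. Bounding absolute row sums shows that $J-S_0$ has operator norm at most $1+K\le2K$. Let $\Pi$ be the orthogonal projection onto the span of the factors with mass above $K/\gamma$. Its rank is at most $\gamma n/K$, so $\Pi(J-S_0)$ has trace norm at most $2\gamma n$. The same bound holds for $(I-\Pi)(J-S_0)$, because $I-\Pi$ annihilates those factors. Thus $J-S_0$ has trace norm at most $4\gamma n$.

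A matrix of signs supported on the pairs at distance at most two has operator norm at most $d^2+1$. By duality of the two norms, the sum in property 2 is at most $4(d^2+1)\gamma n$ for $S_0$.

Finally, replace all entries below $\gamma$ in the retained factors by zero. Each matrix entry changes by at most $2\gamma$, which gives property 2. Every support now has at most $K/\gamma$ nodes, and a cycle all of whose edges meet it has length at most $2K/\gamma$. So property 1 holds with $g=2\gamma^{-\lceil1/\gamma\rceil}$. □

### 5.4. Proof of Theorem 5.1

Suppose that $[\alpha,\beta]$ is admissible, with $\alpha\ge1/4$ and $\beta^2>\alpha$. Define

$$\Lambda=\frac{2\sqrt\alpha}{1-\sqrt\alpha}\ge2,\qquad 1+\kappa=\frac{\beta-\alpha}{\sqrt\alpha-\alpha}>1.$$

We multiply all factors by $\Lambda+2$ and all matrices by $(\Lambda+2)^2$. In these units,

$$\sum_\tau m_\tau(u)\le\Lambda+2,\qquad J=\Lambda^2I+\frac{2\Lambda(1+\kappa)}{d}\,G. \tag{5}$$

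For orientation, the construction of Section 4 corresponds to $\kappa=0$. It spends mass $\Lambda$ on the fixed score, $1$ on the random score and $1$ on the mirror image.

Let $\eta>0$ be small and fix an even $d\ge\eta^{-3}$. The constants in $O(\cdot)$ below depend only on $\alpha$ and $\beta$. Call a node $v$ *good* if it has degree $d$ and $|S_{uu'}-J_{uu'}|\le d^{-3}$ for all $u,u'$ among $v$ and its neighbours. Apply Lemma 5.3 and Proposition 5.6 with $\theta$ and $\gamma$ sufficiently small in terms of $d$ and $\eta$. We obtain a triangle-free graph and a factorization with property 1 for which all but $\eta n$ nodes are good.

**Step 1: regular edges.** For each factor, choose a root in every tree of its forest. A neighbour of $v$ that lies in the support is then either a child or the parent of $v$.

Call $v$ *heavy* in $\tau$ if $m_\tau(v)\ge\eta$, and *light* otherwise. Call $v$ *loaded* in $\tau$ if the entries of its children sum to at least $\eta$. By (5), only $O(n/\eta)$ pairs $(\tau,v)$ are heavy or loaded.

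An edge is *regular* if both its ends are good and there is no factor in which it joins a heavy or loaded node to its parent. There are at least $(1-O(\eta))dn/2$ regular edges.

**Step 2: the positive factors.** Let $x_v$ be the vector of the heavy entries of $v$ in positive factors. Let $a_v$ be the Euclidean norm of its heavy entries in negative factors, and let $\ell_v$ be the sum of its light entries in negative factors. Define $\delta_v\ge0$ by

$$\Lambda(1+\delta_v)=\sqrt{\Lambda^2+a_v^2}. \tag{6}$$

All these quantities are $O(1)$. The squares of the light entries of $v$ sum to $O(\eta)$. For good $v$, the diagonal of (5) therefore gives $\|x_v\|_2=\Lambda(1+\delta_v)+O(\eta)$.

For a regular edge $uv$, define a vector $q_{uv}$ indexed by the positive factors. Its entry is $m_\tau(u)$ if $v$ is heavy in $\tau$ and is the parent of $u$, and zero otherwise. Over all edges and factors, the products $m_\tau(u)m_\tau(v)$ in which the parent is light sum to $O(\eta n)$. Negative factors can only decrease $S_{uv}$. Hence

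$$\langle q_{uv},x_v\rangle+\langle q_{vu},x_u\rangle\ge\frac{2\Lambda(1+\kappa)}d-e_{uv},$$

with errors $e_{uv}\ge0$ that sum to $O(\eta n)$. Put

$$p_{uv}=\frac{\langle q_{uv},x_v\rangle}{(1+\kappa)\|x_v\|_2}$$

on regular edges, and $p_{uv}=0$ elsewhere. Where necessary, scale $q_{uv}$ and $q_{vu}$ down just enough to obtain the first of the inequalities

$$(1+\delta_v)p_{uv}+(1+\delta_u)p_{vu}\le\frac2d,\qquad \sum_{u,v}(1+\delta_v)p_{uv}\ge n-O(\eta n). \tag{7}$$

The second then follows by summing over the regular edges.

We view $s_u=\sum_vp_{uv}$ as the mass sent by $u$, and $\rho_v=\sum_up_{uv}$ as the mass received by $v$. By (7), $s_u+\rho_u\le2$.

For different $v$, the vectors $q_{uv}$ use different entries of $u$, all of them light. Moreover, $\|q_{uv}\|_1\ge(1+\kappa)p_{uv}$. The mass bound in (5) thus gives, for good $u$,

$$\Lambda\delta_u+a_u+(1+\kappa)s_u+\ell_u\le2+O(\eta). \tag{8}$$

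**Step 3: the cost of cancellation.** Give $u$ the weight $\omega_u=1$ if $s_u\le1$, and $\omega_u=3/2$ otherwise. Fix a good node $v$. For a set $H$ of nodes joined to $v$ by regular edges, put $P(H)=\sum_{u\in H}\omega_up_{uv}$.

The nonzero entries of $x_v$ are at least $\eta$, so $\|q_{uv}\|_1=O(1/(\eta d))$ and $\sum_u\|q_{uv}\|_2^2=O(\eta)$. Distinct neighbours $u,u'$ of $v$ have $J_{uu'}=0$. The negative factors must therefore cancel what the positive factors contribute to this entry, up to $d^{-3}$. By the Cauchy–Schwarz inequality,

$$P(H)^2\le\Bigl\|\sum_{u\in H}\omega_uq_{uv}\Bigr\|_2^2\le\sum_{\tau\text{ negative}}\ \sum_{\substack{u,u'\in H\\u\ne u'}}\omega_u\omega_{u'}m_\tau(u)m_\tau(u')+O(\eta). \tag{9}$$

For a negative factor $\tau$, let $y_\tau$ be the sum of $\omega_um_\tau(u)$ over the children $u$ of $v$ that are joined to it by regular edges. Let $Y_v$ be the sum of the $y_\tau$ over the factors in which $v$ is loaded, and $Z_v$ the sum over the others. Put $h_u=\omega_ua_u+\sqrt\eta$. For small $\eta$, this bounds $\omega_um_\tau(u)$ in every negative factor.

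If $v$ is loaded in $\tau$, then its parent is not in $H$, and $\tau$ contributes at most $y_\tau^2$ to (9). Otherwise $\tau$ contributes at most $\frac32\eta y_\tau$, plus $2y_\tau h_w$ if $v$ has a parent $w=w(\tau)$ in $H$. Therefore

$$P(H)^2\le Y_v^2+2\sum_{\tau:\ w(\tau)\in H}y_\tau h_{w(\tau)}+O(\eta)(1+Z_v),$$

where only factors counted in $Z_v$ occur in the sum.

Apply this to the set $H_t$ of all regular neighbours $u$ with $h_u\le1/t$, which is empty for $t>\eta^{-1/2}$. Writing $x_+=\max(x,0)$ and integrating over $t$, we find

$$\frac12\int_0^\infty\bigl(P(H_t)^2-Y_v^2\bigr)_+\,dt\le Z_v+O(\sqrt\eta)(1+Z_v). \tag{10}$$

Let $B=\sum_u\omega_up_{uv}$, so that $\rho_v\le B\le3$. Let $h$ be the nondecreasing step function on $(0,B)$ that takes each value $h_u$ on an interval of length $\omega_up_{uv}$. If $Y_v\le B$, the left-hand side of (10) equals $\int_{Y_v}^B x/h(x)\,dx$. Since $x/h+\frac9{16}h\ge\frac32\sqrt x$,

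$$Y_v+\int_{Y_v}^B\frac{x\,dx}{h(x)}+\frac9{16}\int_0^Bh(x)\,dx\ \ge\ Y_v+B^{3/2}-Y_v^{3/2}\ \ge\ \min(B,B^{3/2}).$$

The last inequality uses concavity in $Y_v\in[0,B]$. As $\min(B,B^{3/2})\ge B-\frac12(1-B)_+$, we conclude that

$$Y_v+Z_v\ge\sum_u\Bigl(\omega_u-\frac9{16}\omega_u^2a_u\Bigr)p_{uv}-\frac12(1-\rho_v)_+-O(\sqrt\eta)(1+Z_v). \tag{11}$$

This inequality is trivial if $Y_v>B$. It also holds for nodes that are not good, with $Y_v=Z_v=0$.

**Step 4: summation.** Only light entries of negative factors occur in $Y_v+Z_v$, each for at most one $v$. Hence

$$\sum_v(Y_v+Z_v)\le\sum_u\omega_u\ell_u=O(n).$$

Put $\Delta=\sum_v\delta_v\rho_v$. By (7), $\sum_us_u=\sum_u\rho_u\ge n-\Delta-O(\eta n)$. Also, $(1-\rho_u)_+\le(s_u-1)_++(2-s_u-\rho_u)$. These facts give

$$\sum_u(1-\rho_u)_+\le\sum_u(s_u-1)_++2\Delta+O(\eta n),$$

$$\sum_u\omega_u(2s_u-2)\ge\sum_u(s_u-1)_+-2\Delta-O(\eta n).$$

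Now sum (11) over $v$, bound $\ell_u$ by (8), and insert the last two inequalities. Nodes that are not good contribute $O(\eta n)$. The result is

$$\kappa\sum_us_u+\sum_{u\text{ good}}\Phi_u\le O(\sqrt\eta\,n), \tag{12}$$

where, omitting the index $u$,

$$\Phi=\frac12(s-1)_++\omega a\Bigl(1-\frac9{16}\omega s\Bigr)+\omega\Lambda\delta-3\delta\rho .$$

We claim that $\Phi\ge-O(\eta)$ at every good node.

*Case 1: $s\le1$.* By (6), $(a-\Lambda\delta)(a+\Lambda\delta)=2\Lambda^2\delta\ge4\Lambda\delta$. By (8), $a+\Lambda\delta\le2+O(\eta)$. It follows that $a\ge3\Lambda\delta-O(\eta)\ge6\delta-O(\eta)$. Using $\rho\le2-s$, we get

$$\Phi\ge\delta\Bigl(6-\frac{27}8s+2-3(2-s)\Bigr)-O(\eta)=\delta\Bigl(2-\frac38s\Bigr)-O(\eta).$$

*Case 2: $s=1+\xi$ with $0<\xi\le1$.* Here $\rho\le1$ and $\omega\Lambda\ge3$, so

$$\Phi\ge\frac\xi2+\frac3{64}\,a\,(5-27\xi).$$

The right-hand side is affine in $a$, and $0\le a\le1-\xi+O(\eta)$ by (8). At $a=0$ it is positive. At $a=1-\xi$ it equals $(81\xi^2-64\xi+15)/64$, which is positive because $64^2<4\cdot81\cdot15$. This proves the claim.

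Inequality (12) now gives $\kappa\sum_us_u=O(\sqrt\eta\,n)$. But the $\delta_v$ are bounded, so (7) gives $\sum_us_u\ge cn$ for small $\eta$, with $c>0$ depending only on $\alpha$ and $\beta$. Since $\kappa>0$, this is a contradiction when $\eta$ is small enough. □

Together with Proposition 4.3, the theorem shows that the obstruction is due to independence alone.

**Corollary 5.7.** *Let $1/2\le\alpha\le\beta\le1$ and $\beta^2>\alpha$. There is a strongly stochastically transitive relation with margins in $[\alpha,\beta]$ that is not representable, although it satisfies every linear inequality that is valid for the representable relations on the same classes.*

## 6. Practical considerations

### 6.1. Verifying the condition

Sorting the classes, checking (1) and (2), and constructing the score distributions take $O(r^2)$ arithmetic operations. In terms of ranking errors, (1) reads $e_{\max}\le2e_{\min}(1-e_{\min})$. The worst pair may thus have almost twice the error of the best pair. Table 1 lists some intervals on which the guarantee holds. By Theorem 5.1, none of the upper endpoints can be increased.

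**Table 1.** Intervals of accuracies on which strong stochastic transitivity implies representability for every number of classes.

| $A_{\min}$ | 0.625 | 0.68 | 0.82 | 0.905 | 0.9802 |
|---|---|---|---|---|---|
| $A_{\max}$ | 0.75 | 0.80 | 0.90 | 0.95 | 0.99 |

The guarantee carries over approximately to a data set of distinct objects with class sizes $n_k$. If ties count one half, Lemma 2.2 gives one ranking function whose pairwise AUCs differ from $Q_{kl}$ by at most $1/(2n_k)+1/(2n_l)$.

### 6.2. Wider ranges of accuracies

Outside an admissible interval, the ensemble can still be reduced to a size that does not depend on the number of classes.

**Corollary 6.1.** *Consider an ensemble on separable classes whose relation is strongly stochastically transitive. Let $0<\epsilon\le1/2$, and suppose that each $Q_{kl}$ either equals $1$ or is at most $1-\epsilon$. Then there are at most $\lceil\log_2(1/\epsilon)\rceil+3$ ranking functions such that each pairwise accuracy is reproduced exactly by one of them.*

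**Proof.** Put $\beta_j=8^{-2^{-j}}$ and $t=\lceil\log_2(1/\epsilon)\rceil+1$. Then $\beta_t\ge1-2^{-t}\ln8\ge1-2\epsilon$. The margins are therefore covered by the $t+2$ intervals

$$[0,1/8],\qquad[\beta_1^2,\beta_1],\ \dots,\ [\beta_t^2,\beta_t],\qquad[1,1].$$

For each interval, replace every $M_{kl}$ with $k<l$ by the nearest point of the interval. This preserves (2), so the proof of Corollary 4.2 gives a representation. The corresponding ranking function is exact on all pairs whose margin already lay in the interval. □

## 7. Conclusion

Transitivity can guarantee ERA ranking representability for any number of separable classes. Strong stochastic transitivity does so whenever the smallest margin is at least the square of the largest. For accuracies of at least $5/8$, no wider range has this property. The other types considered in Section 3 give no such guarantee on any interval of positive length.

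The square law characterizes the ranges on which the guarantee holds, and individual relations outside these ranges may still be representable. Three questions remain open. First, we have not determined the admissible intervals with $\alpha<1/4$, where the example $[0,1/8]$ shows that the law must eventually change. Second, the counterexamples in Section 5 have a very large number of classes, and the threshold for a given $r$ is unknown. Third, our positive results concern separable classes, whereas overlapping class distributions impose further constraints on a ranking function.

## References

[1] H. Abels, E.B. Vinberg, On free two-step nilpotent Lie semigroups and inequalities between random variables, Journal of Lie Theory 29 (2019) 79–87.

[2] J. Bourgain, A. Yehudayoff, Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders, Geometric and Functional Analysis 23 (2013) 1–41.

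[3] B. De Schuymer, H. De Meyer, B. De Baets, S. Jenei, On the cycle-transitivity of the dice model, Theory and Decision 54 (2003) 261–285.

[4] R.D. Luce, P. Suppes, Preference, utility, and subjective probability, in: Handbook of Mathematical Psychology, vol. 3, Wiley, 1965, pp. 249–410.

[5] P. Pudlák, Communication in bounded depth circuits, Combinatorica 14 (1994) 203–216.

[6] F.P. Ramsey, On a problem of formal logic, Proceedings of the London Mathematical Society (2) 30 (1930) 264–286.

[7] N.B. Shah, S. Balakrishnan, A. Guntuboyina, M.J. Wainwright, Stochastically transitive models for pairwise comparisons: statistical and computational issues, IEEE Transactions on Information Theory 63 (2017) 934–959.

[8] R. Stearns, The voting problem, American Mathematical Monthly 66 (1959) 761–763.

[9] R. Suck, Independent random utility representations, Mathematical Social Sciences 43 (2002) 371–389.

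[10] S. Trybuła, On the paradox of three random variables, Zastosowania Matematyki 5 (1961) 321–332.

[11] L. Turvey, Permutations from ranking independent random variables, arXiv:2610.11895, 2026.

[12] A. Tversky, J.E. Russo, Substitutability and similarity in binary choices, Journal of Mathematical Psychology 6 (1969) 1–12.

[13] P. Vuksanovic, A.J. Hildebrand, On cyclic and nontransitive probabilities, arXiv:2012.05198, 2020.

[14] W. Waegeman, B. De Baets, On the ERA ranking representability of pairwise bipartite ranking functions, Artificial Intelligence 175 (2011) 1223–1250.
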